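\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{tcolorbox}

\newtheorem{proposition}{Proposition}
\newtcolorbox{myprop}{colback=gray!5,colframe=black!70,boxrule=0.5pt}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eup}{\varepsilon_{\mathrm{up}}}
\newcommand{\elow}{\varepsilon_{\mathrm{low}}}

\title{A Short Proof of the Hidden Objective Biases\\
of Group-based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group Relative Policy Optimization (GRPO) and its variants train language
models by applying AdamW to a clipped surrogate objective.
\citet{fontana} identified three properties of this procedure:
(i)~a shared prefix is updated according to a weighted sum of advantages;
(ii)~without regularization, the reward scale drops out as the optimizer's
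stability constant becomes negligible; and (iii)~momentum can carry the
policy past the clipping boundary. We give a short, self-contained proof of
all three. The simplification is to write AdamW in terms of two running sums
that scale with the gradients and stay constant when the gradients vanish.
Properties (ii) and (iii), including the exact decay rate of the overshoot,
then follow by substitution into one formula.
\end{abstract}

\section{Introduction}

Group-based reinforcement learning improves a language model by comparing
several answers to one prompt \citep{shao}. The comparison reaches the
parameters through token weights, a clipped importance ratio
\citep{schulman}, and the AdamW optimizer \citep{adamw}. Each of these
affects what the model learns.

The main result of \citet{fontana}, their Propositions~1--3, describes three
such effects.\footnote{Numbering refers to the January 2026 arXiv version.
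Our three propositions correspond to theirs in order.} Their proof first
derives the policy gradient. It then tracks a reward multiplier through the
advantages, the gradient and both Adam moments. A separate calculation tracks
the decay of the moments after clipping.

We replace the two optimizer analyses with a single change of variables,
after which the AdamW direction reads
\[
u_t=\frac{a_t\,p_t}{b_t\,n_t+\epsilon}.
\]
The positive scalars $a_t,b_t$ do not depend on the data, and $p_t,n_t^2$ are
running sums. \emph{Scaling the rewards scales $(p_t,n_t)$, and a fully
clipped step leaves $(p_t,n_t)$ unchanged.} The first fact gives reward
invariance and the second gives overshoot. Neither needs a formula for the
policy gradient. The prefix property takes one application of the chain rule.

\section{Related Work}

The ingredients of the proof have precedents. Length normalization was
identified as a source of bias by \citet{liu}, and \citet{simoni} computed the
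shared-prefix gradient of GRPO. Splitting the clipped objective by the sign
of the advantage is standard \citep{achiam}, and \citet{hu} record its
behavior under positive scaling. The cancellation of a gradient multiplier in
Adam is due to \citet[\S2.1]{kingma}. \citet{zhuang} study it for AdamW, and
\citet{xu} state the corresponding rescaling of $\epsilon$ for a prescribed
gradient history. \citet{wang} give an inner-product condition under which a
gradient step pushes a clipped ratio further out, and name momentum as a
possible cause. Our change of variables, which weights gradients by inverse
powers of the decay rates, comes from the online-learning view of Adam in
\citet{ahn}. We use it to obtain both optimizer results of \citet{fontana} at
once. No cited result is needed in the proofs.

\section{Unified Formulation}

Consider answers $o_1,\dots,o_G$ to a prompt $x$, with tokens $y_{i,j}$,
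rewards $r_i$, and advantages $A_i=r_i-\frac1G\sum_{i'}r_{i'}$. We index token
positions by $j$ and optimizer steps by $t$. Each token has a weight
$\alpha_{i,j}$, which is not differentiated, and a continuously differentiable
importance ratio $s_{i,j}(\theta)$. Put
\[
\psi_i(s)=
\begin{cases}
\min(s,\,1+\eup),& A_i\ge0,\\
\max(s,\,1-\elow),& A_i<0.
\end{cases}
\]
Then $\min\big(sA_i,\operatorname{clip}(s,1-\elow,1+\eup)A_i\big)=A_i\psi_i(s)$,
so the objective of \citet{fontana} on this group is as follows.

\begin{myprop}
\begin{equation}\label{eq:J}
\J(\theta)=\sum_{i=1}^G\sum_{j=1}^{|o_i|}
\alpha_{i,j}\,A_i\,\psi_i\big(s_{i,j}(\theta)\big)-\beta R(\theta).
\end{equation}
\end{myprop}

Here $R$ is the regularizer. Identities for $\J$ and its gradient extend to
batches and expectations by linearity. A token is \emph{clipped} when its
ratio lies on the constant branch of $\psi_i$. This branch includes the
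corner, where we take the derivative to be zero.

\section{Biases on Shared Tokens}

Answers with a common prefix $y_{1:K}$ share the log-probabilities
$\ell_j=\log\pi_\theta(y_j\mid x,y_{<j})$ for $j\le K$. In this section only,
we assume as in the original derivation that $s_{i,j}$ is the token
probability times a factor that is constant under differentiation.

\begin{myprop}
\begin{proposition}[Shared prefixes]\label{p:prefix}
Let the answers in $\tilde G\subseteq\{1,\dots,G\}$ share the prefix
$y_{1:K}$. Their prefix tokens contribute
\[
\sum_{j\le K}\Big(\sum_{i\in\tilde G}\omega_{i,j}A_i\Big)\nabla\ell_j
\]
to $\nabla\J$, where $\omega_{i,j}=\alpha_{i,j}s_{i,j}$ for unclipped tokens
and $\omega_{i,j}=0$ for clipped ones. If $\omega_{i,j}=\omega_i$ along the
prefix, this equals
$\mathcal W_{\mathrm{agg}}\nabla\log\pi_\theta(y_{1:K}\mid x)$ with
$\mathcal W_{\mathrm{agg}}=\sum_{i\in\tilde G}\omega_iA_i$.
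\end{proposition}
\end{myprop}

Since $\sum_iA_i=0$, a prefix common to the whole group contributes nothing
when the $\omega_i$ are equal. Unequal weights can break this cancellation.
For two answers with $\omega_i\propto1/|o_i|$ and $A_1>0$, the coefficient is
positive exactly when the better answer is the shorter one.
Appendix~\ref{a:prefix} contains the proof.

\section{Effects of AdamW}

Let $g_t$ be the gradient of the current objective at $\theta_{t-1}$. We use
the standard AdamW recurrences, as do the proofs of \citet{fontana}, written
here for ascent. Starting from $m_0=v_0=0$,
\begin{align*}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & \hat m_t&=m_t/(1-\beta_1^t),\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2, & \hat v_t&=v_t/(1-\beta_2^t),\\
\theta_t&=(1-\xi\lambda)\theta_{t-1}+\xi u_t, &
u_t&=\hat m_t/(\sqrt{\hat v_t}+\epsilon).
\end{align*}
Operations are coordinatewise, $\beta_1,\beta_2\in(0,1)$, $\xi>0$ and
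$\epsilon\ge0$. In a coordinate that has received only zero gradients we set
$u_t=0$, also when $\epsilon=0$.

The two recurrences telescope after division by $\beta_1^t$ and $\beta_2^t$,
respectively. This gives $\hat m_t=a_tp_t$ and $\sqrt{\hat v_t}=b_tn_t$, with
the following notation.

\begin{myprop}
\begin{equation}\label{eq:key}
u_t=\frac{a_t\,p_t}{b_t\,n_t+\epsilon},\qquad
p_t=\sum_{\tau=1}^t\beta_1^{-\tau}g_\tau,\qquad
n_t=\Big(\sum_{\tau=1}^t\beta_2^{-\tau}g_\tau^2\Big)^{1/2},
\end{equation}
\[
a_t=\frac{1-\beta_1}{\beta_1^{-t}-1}>0,\qquad
b_t=\Big(\frac{1-\beta_2}{\beta_2^{-t}-1}\Big)^{1/2}>0.
\]
\end{myprop}

\paragraph{Reward Scaling.}
Replace every reward $r_i$ by $\phi r_i$, where $\phi>0$. As in the original
proof, the weights $\alpha_{i,j}$ are unaffected by this replacement.

\begin{myprop}
\begin{proposition}[Reward scaling]\label{p:scale}
Let $\beta=0$. Along any given sequence of iterates and samples, the direction
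computed from the scaled rewards is
\begin{equation}\label{eq:scale}
u_t^*=\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon/\phi},
\end{equation}
where $\hat m_t,\hat v_t$ are the unscaled moments. Hence the update is
independent of $\phi$ in the limit $\epsilon/(\phi\sqrt{\hat v_t})\to0$.
Moreover, from the same initial point and random seed, the runs with
$(\phi r,\epsilon)$ and $(r,\epsilon/\phi)$ have identical iterates.
\end{proposition}
\end{myprop}

The reward scale thus acts only through $\epsilon$, and for $\epsilon=0$ it
has no effect on the trajectory. The proof, in Appendix~\ref{a:scale}, does
not use the form of $s_{i,j}$, so it also covers sequence-level ratios and
logarithmic surrogates. Some methods have weights that depend on the scale
only through a factor $1/\sigma(r)$, where $\sigma(r)$ is the standard
deviation of the rewards. For these, $\alpha_{i,j}A_i$ is itself unchanged and
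invariance is exact for every $\epsilon$.

\paragraph{Adam Overshoot.}
Fix a token with ratio $s$ and nonzero advantage. Its \emph{depth} in the
clipped region is $h=s-(1+\eup)$ if the advantage is positive, and
$h=(1-\elow)-s$ if it is negative. The clipping boundary is $h=0$.

The proof of \citet[Appendix~D]{fontana} assumes that the gradients before
clipping keep a sign that drives the ratio outward. To make this precise, call
a vector $z$ \emph{outward} on an open convex set $B$ if the coordinatewise
product $z\odot\nabla h$ is nonnegative and nonzero at every point of $B$.
Sums and positive coordinatewise rescalings of outward vectors are outward.
So if $g_1,\dots,g_T$ are outward then $m_T$ is outward, and we assume only
the latter. Like the original argument, we omit the regularizer, and we leave
weight decay out of the conclusion about depth.

\begin{myprop}
\begin{proposition}[Overshoot]\label{p:over}
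Let $\beta=0$, and suppose that $g_t=0$ for $T<t\le T'$, where $T\ge1$ and
$T'$ may be infinite.

(a) At each of these steps, every coordinate of $u_t$ has the same sign as
that of $m_T$. If $\epsilon=0$, then $u_{T+k}=C_k\,u_T$, where
\begin{equation}\label{eq:rate}
C_k=\frac{\beta_1^{-T}-1}{\beta_1^{-T-k}-1}
\sqrt{\frac{\beta_2^{-T-k}-1}{\beta_2^{-T}-1}}
\ \xrightarrow[T\to\infty]{}\
\Big(\frac{\beta_1}{\sqrt{\beta_2}}\Big)^k .
\end{equation}

(b) Let $\lambda=0$ and $h(\theta_T)=0$, and let $m_T$ be outward on
$B\ni\theta_T$. For every $\epsilon\ge0$,
\[
0=h(\theta_T)<h(\theta_{T+1})<h(\theta_{T+2})<\cdots
\]
for as long as $t\le T'$ and the iterates remain in $B$.
\end{proposition}
\end{myprop}

The proof is in Appendix~\ref{a:over}. The coefficient $C_k$ is the one
denoted $C_{T+1,k-1}$ by \citet{fontana}. When the sign condition holds
globally, $B$ is the whole parameter space and every clipped step goes deeper.
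Some condition of this kind is necessary, although the original paper mentions
it only inside its proof. Appendix~\ref{a:example} gives one policy that
overshoots at every step, and another that drifts back to the boundary.

\section{Conclusion}

In the variables of Eq.~\ref{eq:key}, reward invariance and momentum overshoot
each follow from one substitution. Table~\ref{t:compare} lists the steps this
removes. The shorter proof also gives exact identities for positive $\epsilon$
and equality of whole training trajectories.

\begin{table}[h]
\centering\small
\caption{Steps in the two proofs of the optimizer results.}
\label{t:compare}
\smallskip
\begin{tabular}{lp{0.47\textwidth}p{0.26\textwidth}}
\toprule
Result & \citet{fontana} & From Eqs.~\ref{eq:J} and~\ref{eq:key}\\
\midrule
Reward scaling &
Policy-gradient formula; advantage scaling (their Proposition~5); gradient
decomposition; induction on both moments (their Proposition~6); limit &
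Substitute $(\phi p_t,\phi n_t)$\\[3pt]
Overshoot and rate &
Decay of each moment; bias correction of each; ratio of update norms for one
step, then for $k$ steps &
Substitute $(p_T,n_T)$\\
\bottomrule
\end{tabular}
\end{table}

\section*{Limitations}

The simplification concerns the result as a whole and comes from treating its
two optimizer parts together. Our proof of Proposition~\ref{p:prefix} is the
existing chain-rule argument in condensed form. The bare cancellation for
prescribed gradients at $\epsilon=0$ already takes one line in \citet{kingma},
and we do not claim to shorten that line. We do not treat the auxiliary
discussion of the loss value in Appendix~A of \citet{fontana}.

\appendix

\section{Derivation of the Prefix Gradient}\label{a:prefix}

\begin{proof}[Proof of Proposition~\ref{p:prefix}]
For $i\in\tilde G$ and $j\le K$, an unclipped term $\alpha_{i,j}A_is_{i,j}$ of
Eq.~\ref{eq:J} is a constant multiple of $e^{\ell_j}$. Its gradient is
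therefore the term itself times $\nabla\ell_j$. A clipped term has gradient
zero. Sum over $i$ and $j$, and use
$\sum_{j\le K}\ell_j=\log\pi_\theta(y_{1:K}\mid x)$.
\end{proof}

\section{Reward Scale and Adam}\label{a:scale}

\begin{proof}[Proof of Proposition~\ref{p:scale}]
Scaling multiplies each $A_i$ by $\phi>0$ and leaves $\psi_i$ unchanged, so it
multiplies $\J$ by $\phi$. Along a given history it therefore multiplies every
$g_\tau$, and hence $(p_t,n_t)$, by $\phi$. By Eq.~\ref{eq:key},
\[
u_t^*=\frac{a_t\,\phi p_t}{b_t\,\phi n_t+\epsilon}
=\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon/\phi}.
\]
This is zero in coordinates with $\hat v_t=0$. In the others it is
$\hat m_t/\sqrt{\hat v_t}$ divided by $1+\epsilon/(\phi\sqrt{\hat v_t})$,
which gives the limit, since weight decay does not involve $\phi$. The display
also shows that the runs with $(\phi r,\epsilon)$ and $(r,\epsilon/\phi)$ take
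the same step after any common history. With a common start and seed they
therefore coincide.
\end{proof}

\section{Adam Past the Clipping Boundary}

\subsection{Momentum overshoot}\label{a:over}

\begin{proof}[Proof of Proposition~\ref{p:over}]
Zero gradients add nothing to the sums in Eq.~\ref{eq:key}, so
\[
u_t=\frac{a_t\,p_T}{b_t\,n_T+\epsilon}\qquad(T\le t\le T').
\]
This is a positive coordinatewise rescaling of $p_T$, and hence of $m_T$. For
$\epsilon=0$ it equals $\frac{a_tb_T}{a_Tb_t}u_T$, which is
Eq.~\ref{eq:rate}. This proves (a). In (b), each $u_t$ is outward because
$m_T$ is, so $\langle\nabla h,u_t\rangle>0$ on $B$. Thus $h$ strictly
increases along the segment from $\theta_{t-1}$ to
$\theta_t=\theta_{t-1}+\xi u_t$, which lies in $B$ by convexity.
\end{proof}

For a given state at time $T$, the later iterates depend continuously on
$\lambda$. Any finite number of the strict inequalities in (b) therefore
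persist under sufficiently small weight decay.

\subsection{The role of the sign condition}\label{a:example}

The proofs above do not use this subsection. It shows that the hypotheses of
Proposition~\ref{p:over}(b) can be met, and that outwardness cannot be
dropped.

Take two one-token answers with $\pi_\theta(\pm)=(1\pm f(\theta))/2$, where
$f:\mathbb R\to(-1,1)$ is smooth, $f(0)=0$ and $f'(0)=1$. Use rewards $(1,0)$,
unit weights, $\theta_0=\theta_{\mathrm{old}}=0$, $\elow=\eup=\eta\in(0,1)$,
$\beta=\lambda=0$ and $\epsilon>0$. The ratios are $1\pm f$, so
\[
\J=\min(f,\eta),\qquad h=f-\eta\quad\text{for both tokens}.
\]
Let $z_t$ be the iterates produced by the gradient sequence $(1,0,0,\dots)$.
They do not depend on $f$. By Eq.~\ref{eq:key}, their increments are positive
and at most $\xi a_t/(\beta_1\epsilon)$, which is summable. Hence $z_t$
increases to a finite limit $z_\infty$. If $f(z_1)=\eta$ and $f>\eta$ on
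$(z_1,z_\infty)$, then AdamW applied to $\J$ generates exactly this gradient
sequence. So $\theta_t=z_t$, and the boundary is reached at $T=1$.

\paragraph{Case 1: A logistic policy.}
Take $f=\tanh$ and $\xi=(1+\epsilon)\operatorname{artanh}\eta$, so that
$f(z_1)=\eta$. The gradient $g_1=1$ is outward on all of $\mathbb R$, and the
depth increases at every step.

\paragraph{Case 2: A non-monotone policy.}
Take $f$ with $f'>0$ on $[0,z_1]$ and $f>\eta$ exactly on $(z_1,z_\infty)$.
All gradients after the first still vanish. Yet $h(\theta_2)>0$ while
$h(\theta_t)\to0$, and the iterates converge to the boundary point $z_\infty$.
Vanishing gradients alone therefore do not force every step to go deeper.

\end{document}
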